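# Horizon-Free Regret from Linear Value Functions Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

A regret bound is horizon-free if it depends on the planning horizon $H$ only through logarithms. Known bounds of this kind rely on structure in the transition kernel, as in tabular, linear mixture and linear Markov decision processes (MDPs). We show that structure in the value functions is enough. Consider a time-homogeneous MDP with total reward at most one and known features of dimension $d$. Suppose either that the $Q$-function of every policy is linear, or only that the optimal functions $Q^*$ and $V^*$ are linear. We give one algorithm whose regret over $K$ episodes is $\widetilde O(d^5\sqrt K)$ in both cases. Published guarantees under these assumptions are polynomial in $H$. The proof uses (1) a weighted regression that needs no variance estimates, (2) a decomposition that turns the bias of this regression into cutting planes, and (3) a reference policy, taken from the centroid of the confidence set, that keeps the noise in the cuts independent of $H$.

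## 1 Introduction

Jiang and Agarwal (2018) asked whether a long horizon makes reinforcement learning (RL) statistically harder when the total reward is normalized to one. For time-homogeneous tabular and linear mixture MDPs it does not, up to logarithmic factors. In these models the learner can afford to estimate the transition kernel.

Zhang, Lee, Chen and Du (2024) treated linear MDPs, whose kernel is too large to estimate, and obtained regret $\widetilde O(d^{5.5}\sqrt K+d^{6.5})$. Their model is still a strong restriction on the dynamics. The conditional expectation of *every* function of the next state must be linear in the features.

Value-based RL starts from a weaker premise, namely that the features represent value functions. Linearity of $Q^*$ alone allows exponential lower bounds (Weisz et al., 2021). Two stronger conditions are known to allow polynomial sample complexity: *linear $Q^*/V^*$* (Du et al., 2021) and *linear $Q^\pi$* (Weisz et al., 2023). Neither implies that the kernel has low rank, or that linear functions are closed under the Bellman operator. This raises the question:

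> ***Is horizon-free learning possible when only the value functions are assumed to be linear?***

**Contributions.** The answer is yes under either condition.

**Theorem 1.** *Suppose the total reward is bounded (Assumption 1), and the MDP has linear $Q^\pi$ (Assumption 2) or linear $Q^*/V^*$ (Assumption 3), with parameter norms at most $B$. For any sequence of initial states, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathrm{Regret}(K)=O\big(d^5\sqrt K\,\log^3(4dBHK/\delta)\big).$$

The bound does not depend on the numbers of states and actions. Linear MDPs have linear $Q^\pi$, so Theorem 1 also recovers the bound of Zhang et al. (2024), with a smaller power of $d$. It also covers state aggregations that preserve only the functions $Q_h^*$.

As in Zhang et al. (2024), one known feature map must work at every state and step. A simple bandit embedding shows that this cannot be dropped.

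**Proposition 2.** *Let $H\ge4$. For time-homogeneous two-action MDPs satisfying Assumption 1, the minimax expected regret is $\Omega(\min\{K,\sqrt{HK}\})$ in each of these cases:*

*(a) every $Q_h^\pi$ is linear in known two-dimensional features, but only on the states reachable at step $h$;*

*(b) the MDP is linear in four-dimensional features, but the feature map is an unknown member of a known list of $H$ maps.*

Our algorithm is not computationally efficient, and we do not claim that the exponent of $d$ is optimal. Section 3 explains the ideas, and Appendices A–C contain the proofs.

### 1.1 Related Works

**Tabular MDPs.** Wang et al. (2020) proved the first sample complexity bound polylogarithmic in $H$, and Zhang et al. (2021a) obtained near-optimal regret. Zhang et al. (2022) and Zhou et al. (2026) give regret bounds with no dependence on $H$ at all.

**Contextual linear bandits.** He et al. (2022) weight samples by inverse uncertainty to tolerate corruption. Zhao et al. (2023) use such weights to adapt to unknown variances. Our regression is a version of this idea.

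**RL with linear function approximation.** Horizon-free regret is known for linear mixture MDPs (Zhang et al., 2021b; Zhou and Gu, 2022), for general classes of transition models (Huang et al., 2023), and for linear MDPs (Zhang et al., 2024). Zhao et al. (2026, Appendix D) give a recent comparison. From Zhang et al. (2024) we take the bound on the variation of $V_h^*$ in $h$ and the dyadic partition of the horizon. Our planning step follows the global optimism of Zanette et al. (2020).

**Linear value functions.** Du et al. (2021) learn under linear $Q^*/V^*$ with $\mathrm{poly}(d,H)/\epsilon^2$ episodes. Weisz et al. (2023) learn under linear $Q^\pi$ with $\widetilde O(H^{11}d^7/\epsilon^2)$ steps, for per-step rewards in $[0,1]$. In the latter model, Mhammedi (2024) gives an oracle-efficient algorithm, and Ke et al. (2026) give an efficient one for deterministic dynamics. The bounds in this line of work are polynomial in $H$, which is unavoidable in its usual step-dependent formulation.

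Two of our tools come from Weisz et al. (2023). One is that functions dominated by action-value differences have linear conditional expectations. The other is the use of a matrix-valued consistency check to shrink the parameter set. The new step is a check whose noise is horizon-free.

## 2 Preliminaries

**Episodic MDPs.** The state space $\mathcal S$ is arbitrary, the action set $\mathcal A$ is finite, and all maps are measurable. The joint law of the reward and the next state depends only on the current pair $(s,a)$. Write $r(s,a)$ for the mean reward and $Pf(s,a)=\mathbb E[f(s')\mid s,a]$. The values of a policy $\pi$ at step $h$ are $Q_h^\pi$ and $V_h^\pi$. The optimal values satisfy
$$Q_h^*=r+PV_{h+1}^*,\qquad V_h^*(s)=\max_aQ_h^*(s,a),\qquad Q^*_{H+1}=V_{H+1}^*=0.$$

**The learning process.** In episode $k$ the learner sees an initial state $s_1^k$, which may depend on the past. It then runs a policy $\pi^k$ for $H$ steps. The regret is
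$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\big).$$

**Key assumptions.** All feature maps are known and take values in the unit ball of $\mathbb R^d$. The bound $B\ge1$ is known. All identities hold at every state and action.

**Assumption 1 (Bounded total rewards).** Rewards are nonnegative. From any state and under any policy, $\sum_{h=1}^Hr_h\le1$ almost surely.

**Assumption 2 (Linear $Q^\pi$).** For every randomized Markov policy $\pi$ and every $h$, we have $Q_h^\pi(s,a)=\phi(s,a)^\top\theta_h^\pi$ with $\|\theta_h^\pi\|\le B$.

**Assumption 3 (Linear $Q^*/V^*$).** For every $h$, we have $Q_h^*(s,a)=\phi(s,a)^\top\theta_h$ and $V_h^*(s)=\psi(s)^\top w_h$ with $\|\theta_h\|,\|w_h\|\le B$.

We prove Theorem 1 under a single condition that is weaker than both.

**Assumption 4.** There are feature maps $\phi(s,a)$ and $\psi(s,a)$, and vectors $\theta_1^*,\dots,\theta_H^*$ of norm at most $B$, such that:

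1. $Q_h^*(s,a)=\phi(s,a)^\top\theta_h^*\le\psi(s,a)^\top\theta_h^*\le V_h^*(s)$.
2. For every $h\ge2$ and every randomized decision rule $\pi$, some $w$ with $\|w\|\le B$ satisfies
$$\mathbb E_{s'\sim P(\cdot\mid s,a),\,a'\sim\pi(s')}\big[\psi(s',a')^\top\theta_h^*\big]=\phi(s,a)^\top w.$$

Under Assumption 2, take $\psi=\phi$. The expectation in item 2 equals $Q_{h-1}^{\pi'}-Q_H^*$, where $\pi'$ uses $\pi$ at step $h$ and acts optimally afterwards. So only policies that deviate from optimality at one step need linear values.

Under Assumption 3, use the features $(\phi(s,a),0)$ and $(0,\psi(s))$ with $\theta_h^*=(\theta_h,w_h)$. The expectation then equals $Q_{h-1}^*-Q_H^*$. In both cases $d$ and $B$ at most double.

**Notation.** Let $\theta^*_{H+1}=0$. Let $\mathcal B(x)$ be the Euclidean ball of radius $x$, and let $\|u\|_\Lambda^2=u^\top\Lambda u$. With a fixed tie-breaking rule, define
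$$V_\theta(s)=\max_a\phi(s,a)^\top\theta,\qquad \pi_\theta(s)=\arg\max_a\phi(s,a)^\top\theta,$$
$$\mathrm{gap}_\theta(s,a)=\max_{a'}\psi(s,a')^\top\theta-\psi(s,a)^\top\theta.$$
The gap is nonnegative, convex and 2-Lipschitz in $\theta$. The known set
$$\Theta=\{\theta\in\mathcal B(B):\ 0\le\phi(s,a)^\top\theta\le\psi(s,a)^\top\theta\le V_\theta(s)\le1\ \text{ for all }s,a\}$$
contains every $\theta_h^*$. For $\theta\in\Theta$,
$$V_\theta(s)=\psi(s,\pi_\theta(s))^\top\theta=\max_a\psi(s,a)^\top\theta.\tag{1}$$

## 3 Technique Overview

### 3.1 Technical Challenge

**Variances are not linear.** Horizon-free algorithms usually weight each sample by an estimate of its variance. In a linear MDP this is a regression problem, because $PV^2$ is linear. Here $PV^2$ need not be linear, even for $V=V_h^*$.

**Regression is biased, and the natural test for bias is too noisy.** For a wrong parameter $\theta$, the function $PV_\theta$ need not be linear. A parameter can therefore fit all old data and still fail on new data with the same features.

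Under Assumption 2 there is a natural remedy. Fix the rule $\pi_\theta$ and consider the regression error of $s'\mapsto\phi(s',\pi_\theta(s'))^\top x$. This error is linear in $x$. It is large at $x=\theta$ and is pure noise at the true parameter, so it separates the two.

However, $\pi_\theta$ may choose a fatal action at half of the states visited by earlier policies. The noise at the true parameter then has variance of order $H$ per episode, and the test needs order $H$ episodes.

### 3.2 Our Methods

**Technique 1: weights that use only total variance.** A sample with feature $\phi$ receives weight $1/\|\phi\|_{\Lambda^{-1}}$, where $\Lambda$ is the current design matrix. Every sample then has bounded influence on the estimate. The error depends only on the total variance of the target, so no individual variance is estimated.

**Technique 2: turning bias into cuts.** We keep a convex set $C$ that contains the true parameters. For suitable vectors $b_0,\dots,b_d$, we write each candidate value function as
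$$V_\theta(s)=\sum_{l=0}^d\chi_l(s)^\top b_l.$$
Each vector field $\chi_l$, multiplied by a true parameter, has a linear conditional expectation. The accumulated prediction error $Y_l\in\mathbb R^d$ of $\chi_l$ is therefore nearly orthogonal to the true parameters. The accumulated prediction error of the candidates is $\sum_lY_l^\top b_l$. If it is large, some $Y_l$ cuts off a constant fraction of the volume of $C$.

**Technique 3: a reference action from the centroid.** Along any trajectory, the actions taken have small total gap for the true parameters. This is a convex constraint, so we impose it on $C$. Convexity then shows that the greedy action of the centroid has small total gap for *every* parameter in $C$ on the past data. We build the fields $\chi_l$ around this action. At a true parameter, each field equals a multiple of $V^*$ plus a term of total size $\mathrm{poly}(d)$ per episode. This removes the factor $H$ from the noise.

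## 4 Algorithm

For a sufficiently large absolute constant $c_\beta$, set
$$L=\log\frac{4dBHK}{\delta},\qquad\rho=\frac1{8HK},\qquad G=50dKL,\qquad\beta=c_\beta d^2L\sqrt K.$$
Let $\Theta_\rho\subseteq\Theta$ be a $\rho$-net that contains $0$, with $\log|\Theta_\rho|=O(dL)$. Let $\mathbb G=\frac{\rho}{6d^2}\mathbb Z^d\cap\mathcal B(12B)$, so that $\log|\mathbb G|=O(dL)$.

**Segments.** Split $[H]$ into the $O(L)$ segments
$$\mathcal H_i=\{h\in[H]:2^i\le H-h+1<2^{i+1}\}.$$
Each segment has its own data and its own copy of the objects below. We omit the index $i$ when the segment is fixed.

An index $\tau=(k,h)$ with $h\in\mathcal H_i$ refers to
$$(s_\tau,a_\tau,r_\tau,s'_\tau,a'_\tau)=(s_h^k,a_h^k,r_h^k,s_{h+1}^k,a_{h+1}^k),\qquad\phi_\tau=\phi(s_\tau,a_\tau).$$
By convention $a_{H+1}^k=\pi_0(s_{H+1}^k)$. We write $\tau<k$, $\tau\le k$ and $\tau\in J$ for conditions on the episode of $\tau$.

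**Weighted regression.** For $\tau$ in episode $k$, let $p_\tau=\|\phi_\tau\|_{(\Lambda^k)^{-1}}$. Let $\bar p^k$ be the sum of these numbers. Here
$$\Lambda^k=B^{-2}I+\sum_{\tau<k}\frac{\phi_\tau\phi_\tau^\top}{p_\tau},\qquad \mathrm{Reg}^k(f)=(\Lambda^k)^{-1}\sum_{\tau<k}\frac{\phi_\tau f_\tau}{p_\tau},$$
and $\widehat P^kf(s,a)=\phi(s,a)^\top\mathrm{Reg}^k(f)$. We read $\phi_\tau/p_\tau$ as $0$ when $\phi_\tau=0$. The label $f_\tau$ is $f(s'_\tau)$ for a state function and $r_\tau$ for $f=r$, extended linearly. On vector-valued functions, $\widehat P^k$ acts coordinatewise.

**Epochs and frames.** Each segment keeps a shrinking compact convex set $C$ and divides the episodes into epochs. At the start of an epoch, set $\bar C=C$ and $D=\bar C-\bar C$. Lemma 3 provides a *frame* $(z,b_1,\dots,b_d)\in\mathbb G^{d+1}$, in which $z$ is near the centroid of $\bar C$ and the $b_l$ form a basis. Set
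$$b_0=z,\qquad\mathrm{core}=z+\frac{D}{12d},\qquad\sigma=0,\qquad Y_0=\dots=Y_d=0.$$

**Vector fields.** Call $\theta\in\Theta_\rho$ *compatible* with a frame if $\theta=z+\sum_{l=1}^dc_lb_l$ with all $|c_l|\le1$. By Lemma 3, every point of $\Theta_\rho\cap\bar C$ is compatible. For compatible $\theta$, define
$$a_z(s)=\arg\max_a\psi(s,a)^\top z,\qquad v(s)=\psi(s,\pi_\theta(s))-\psi(s,a_z(s)),$$
$$F(s)=v(s)^\top\theta,\qquad n(s)=\sum_{l=1}^d|v(s)^\top b_l|,\qquad g_l(s)=\frac{F(s)}{n(s)}\,\mathrm{sign}\big(v(s)^\top b_l\big).$$
Put $g_l(s)=0$ if $n(s)=0$, and put $c_0=1$ and $g_0=0$. The fields of $\theta$ are
$$\chi_l(s)=c_l\,\psi(s,a_z(s))+g_l(s)\,v(s),\qquad l=0,\dots,d.$$
For $\tau=(k,h)$, let $\chi_{\tau,l}$ and $c_{\tau,l}$ be the field and coefficient of the parameter $\theta_{h+1}^k$ chosen below, in the frame in force during episode $k$.

**Algorithm 1 (Main Algorithm).** In each segment, set $C=\mathcal B(2B)$ and start an epoch. Then, for $k=1,\dots,K$:

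1. Observe $s_1^k$. With $\theta_{H+1}^k=0$, choose $\theta_1^k,\dots,\theta_H^k\in\Theta_\rho$ to maximize $V_{\theta_1^k}(s_1^k)$, subject to
$$\theta_{h+1}^k\in C_i,\qquad\big\|\theta_h^k-\mathrm{Reg}_i^k\big(r+V_{\theta_{h+1}^k}\big)\big\|_{\Lambda_i^k}\le\beta\qquad\text{for all }i\text{ and }h\in\mathcal H_i.\tag{2}$$
2. Play $\pi_h^k=\pi_{\theta_h^k}$ for $h=1,\dots,H$.
3. Run Algorithm 2 in each segment.

**Algorithm 2 (Update after episode $k$).**

1. Add $\bar p^k$ to $\sigma$. For each $l$ and each $\tau$ in episode $k$, add $\widehat P^k\chi_{\tau,l}(s_\tau,a_\tau)-\chi_{\tau,l}(s'_\tau)$ to $Y_l$.
2. Intersect $C$ with $\{\theta:\sum_{\tau\le k}\mathrm{gap}_\theta(s'_\tau,a'_\tau)\le G\}$.
3. If $\mathrm{core}\subseteq C$, intersect $C$ with $\{\theta:|Y_l^\top\theta|\le\beta(1+\sigma)\text{ for }l=0,\dots,d\}$.
4. If now $\mathrm{core}\not\subseteq C$, or if $\bar p^k>1$, start a new epoch.

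If (2) is infeasible, or some $C$ contains no ball of radius $\rho$, the algorithm *fails* and acts arbitrarily from then on. Lemma 6 shows that this does not happen on the successful event.

## A Technical Lemmas

The first two lemmas are standard. The third is a discretized form of the center-of-gravity argument (compare Bertsimas and Vempala, 2004).

**Lemma 1.** *Let $(Z_t)$ be adapted to $(\mathcal F_t)$ with $|Z_t|\le3$, and let $0<\eta\le1/6$. With probability at least $1-2\delta'$, for all $m$,*
$$\Big|\sum_{t\le m}\big(Z_t-\mathbb E[Z_t\mid\mathcal F_{t-1}]\big)\Big|\le\eta\sum_{t\le m}Z_t^2+\frac{\log(1/\delta')}{\eta}.$$

*Proof.* For $|x|\le1/2$ we have $e^{x-x^2}\le1+x\le e^x$. Hence $\exp\sum_{t\le m}(\eta Z_t-\eta^2Z_t^2-\eta\mathbb E[Z_t\mid\mathcal F_{t-1}])$ is a supermartingale. Apply Ville's inequality to it, and repeat with $-Z_t$. ∎

**Lemma 2 (Khasminskii).** *Let $X_1,\dots,X_T\ge0$ be adapted, with $\mathbb E[\sum_{t'\ge t}X_{t'}\mid\mathcal F_t]\le\kappa$ for all $t$. Then $\mathbb E\exp\big(\sum_tX_t/(2\kappa)\big)\le2$.*

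*Proof.* We have $(\sum_tX_t)^m\le m!\sum_{t_1\le\dots\le t_m}X_{t_1}\cdots X_{t_m}$. Summing out $t_m,\dots,t_1$ in turn by conditioning bounds its expectation by $m!\kappa^m$. Now sum the exponential series. ∎

**Lemma 3 (Frames).** *Let $\bar C\subseteq\mathcal B(2B)$ be compact and convex and contain a ball of radius $\rho$. Let $D=\bar C-\bar C$. There are $z\in\mathbb G$ and a basis $b_1,\dots,b_d\in\mathbb G\cap3D$ such that:*

*(a) every $\theta\in\bar C$ satisfies $\theta-z\in2D$, and $\theta-z=\sum_lc_lb_l$ with all $|c_l|\le1$;*

*(b) every closed convex $C'\subseteq\bar C$ that does not contain $z+D/(12d)$ has $\mathrm{vol}(C')\le\frac45\mathrm{vol}(\bar C)$.*

*Proof.* Note that $\mathcal B(2\rho)\subseteq D\subseteq\mathcal B(4B)$, and that grid cells have diameter at most $\rho/(6d)$. Let $z_0$ be the centroid of $\bar C$, and let $z$ be a vertex of its cell. Then $z-z_0\in D/(12d)$, so $\bar C-z\subseteq2D$.

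(a) Choose $b_1,\dots,b_d\in\mathbb G\cap3D$ with the largest absolute determinant. By Cramer's rule, every point of $\mathbb G\cap3D$ has coefficients in $[-1,1]$. The convex hull of these points contains $2D$, because every cell that meets $2D$ lies in $3D$.

(b) Take $y\in z+D/(12d)\subseteq z_0+D/(6d)$ outside $C'$. Choose a unit vector $u$ with $u^\top x<u^\top y$ for all $x\in C'$. Let $w$ be the width of $\bar C$ in direction $u$, so that $u^\top(y-z_0)\le w/(6d)$.

Every section of $\bar C$ orthogonal to $u$ has area at most $d\,\mathrm{vol}(\bar C)/w$, since $\bar C$ contains two cones over it of total height $w$. So the slab $u^\top z_0\le u^\top x\le u^\top y$ holds at most $1/6$ of the volume. By Grünbaum (1960), every halfspace containing the centroid holds at least $1/e$ of the volume. Hence $C'$ misses a fraction at least $1/e-1/6>1/5$. ∎

Let $\mathbb E_\tau$ denote expectation given the history through $(s_\tau,a_\tau)$. Define the seminorm
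$$\mathcal N^k(f)=\Big\|\sum_{\tau<k}\frac{\phi_\tau}{p_\tau}\,(f_\tau-\mathbb E_\tau f_\tau)\Big\|_{(\Lambda^k)^{-1}}.$$

**Lemma 4 (Weighted regression).**

*(a) $\|\Lambda^k\|\le(2HK)^2$ for $k\le K+1$, and $\sum_k\min\{1,\bar p^k\}\le4dL$.*

*(b) $\|\phi_\tau/p_\tau\|_{(\Lambda^k)^{-1}}\le1$ for $\tau<k$. Consequently $\|\mathrm{Reg}^k(f)\|_{\Lambda^k}\le HK\|f\|_\infty$.*

*(c) If $\mathbb E_\tau f_\tau=\phi_\tau^\top w$ for all $\tau$, then $\|\mathrm{Reg}^k(f)-w\|_{\Lambda^k}\le\mathcal N^k(f)+\|w\|/B$.*

*Proof.* (a) Since $p_\tau\ge\|\phi_\tau\|\,\|\Lambda^k\|^{-1/2}$, we have $\|\Lambda^{k+1}\|\le\|\Lambda^k\|+H\|\Lambda^k\|^{1/2}$. So $\|\Lambda^k\|^{1/2}$ grows by at most $H/2$ per episode, which gives the first claim.

Next, $\mathrm{tr}\big((\Lambda^k)^{-1}(\Lambda^{k+1}-\Lambda^k)\big)=\bar p^k$, so $\det\Lambda^{k+1}\ge(1+\bar p^k)\det\Lambda^k$. Therefore
$$\sum_k\min\{1,\bar p^k\}\le2\sum_k\log(1+\bar p^k)\le4d\log(2BHK).$$

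(b) The matrices $\Lambda^k$ increase with $k$.

(c) Use $\Lambda^k(\mathrm{Reg}^k(f)-w)=\sum_{\tau<k}\frac{\phi_\tau}{p_\tau}(f_\tau-\phi_\tau^\top w)-B^{-2}w$ and $\Lambda^k\succeq B^{-2}I$. ∎

## B Regret Analysis (Proof of Theorem 1)

### B.1 The Successful Event

A *target* of segment $i$ is a vector $\vartheta=\theta_{j+1}^*$ with $j\in\mathcal H_i$. For a given target, write
$$W=V_{j+1}^*,\qquad\xi_\tau=W(s'_\tau)-PW(s_\tau,a_\tau).$$
The index $j$ stays fixed while $\tau$ ranges over all steps of the segment.

Let $\mathcal F_\vartheta$ consist of the functions $\mathrm{gap}_\vartheta(\cdot,a_z(\cdot))$ and $g_l\,v^\top\vartheta$, over all frames in $\mathbb G^{d+1}$, all compatible $\theta$ and all $l$. This family is deterministic, and $\log|\mathcal F_\vartheta|=O(d^2L)$.

Let $\mathcal G$ be the event that the following hold for every segment and target, up to the time of failure if there is one.

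- **(G1)** $\sum_\tau\big[\mathrm{gap}_\vartheta(s'_\tau,a'_\tau)+\xi_\tau^2\big]\le G-1$.
- **(G2)** For all $k$, $\mathcal N^k(f)\le\beta/10$ for $f=r$, for $f=W$, and for every $f\in\mathcal F_\vartheta$ with $\sum_{\tau<k}|f(s'_\tau)|\le150dG$.
- **(G3)** For every interval $J$ of episodes, $|\sum_{\tau\in J}(r_\tau-\mathbb E_\tau r_\tau)|\le\beta/10$. Moreover, for every $l$, the variables $y_\tau=\chi_{\tau,l}(s'_\tau)^\top\vartheta$ satisfy
$$\sum_{\tau\in J}|y_\tau-c_{\tau,l}W(s'_\tau)|\le250d^2G\quad\Longrightarrow\quad\Big|\sum_{\tau\in J}(y_\tau-\mathbb E_\tau y_\tau)\Big|\le\frac\beta{10}.$$
- **(G4)** $\sum_k\big(\sum_hr_h^k-V_1^{\pi^k}(s_1^k)\big)\le\sqrt{2KL}$.

**Lemma 5.** $\Pr(\mathcal G)\ge1-\delta$.

### B.2 Regret Decomposition

**Lemma 6 (Optimism).** *On $\mathcal G$, each set $C_i$ always contains the ball of radius $\rho$ around each of its targets. The algorithm never fails, and $V_{\theta_1^k}(s_1^k)\ge V_1^*(s_1^k)-\rho$ for all $k$.*

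Define
$$T_i(k)=\sum_{h\in\mathcal H_i}\Big(V_{\theta_h^k}(s_h^k)-r_h^k-V_{\theta_{h+1}^k}(s_{h+1}^k)\Big).$$
By telescoping, $T_i(k)\le1$ and $\sum_iT_i(k)=V_{\theta_1^k}(s_1^k)-\sum_hr_h^k$. Lemma 6 and (G4) give
$$\mathrm{Regret}(K)\le K\rho+\sqrt{2KL}+\sum_i\sum_kT_i(k).\tag{3}$$

**Lemma 7 (One epoch).** *Let $J$ be an epoch of segment $i$ with its last episode removed, and let $\sigma_J=\sum_{k\in J}\bar p^k$. On $\mathcal G$,*
$$\sum_{k\in J}T_i(k)\le40d^2\beta(1+\sigma_J).$$

Lemmas 5–7 are proved in Section B.4.

### B.3 Putting All Pieces Together

Fix a segment and work on $\mathcal G$. By Lemma 4(a), at most $4dL$ epochs end because $\bar p^k>1$. Every other completed epoch multiplies the volume of $C$ by at most $4/5$, by Lemma 3(b). The set $C$ starts as $\mathcal B(2B)$ and always contains a ball of radius $\rho$. Hence there are $O(dL)$ epochs.

Every episode that is not last in its epoch has $\bar p^k\le1$, so $\sum_J\sigma_J\le4dL$. Each last episode contributes $T_i(k)\le1$. Lemma 7 therefore gives $\sum_kT_i(k)=O(d^3\beta L)$.

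Summing over the $O(L)$ segments in (3) yields
$$\mathrm{Regret}(K)=O(d^3\beta L^2)=O(d^5L^3\sqrt K).$$
Together with Lemma 5, this proves Theorem 1. ∎

### B.4 Missing Proofs

#### B.4.1 Two Structural Lemmas

**Lemma 8 (Decomposition).** *Let $\theta$ be compatible with a frame, and let $\vartheta$ be a target.*

*(a) $F(s)=\mathrm{gap}_\theta(s,a_z(s))$ and $0\le F\le n$. Consequently $|g_l|\le1$, $\|\chi_l\|\le3$ and*
$$V_\theta=\sum_{l=0}^d\chi_l^\top b_l.\tag{4}$$

*(b) $P(\chi_l^\top\vartheta)=\phi^\top w$ for some $w$ with $\|w\|\le3B$, and*
$$\chi_l^\top\vartheta=c_lW-c_l\,\mathrm{gap}_\vartheta(\cdot,a_z(\cdot))+g_l\,v^\top\vartheta.\tag{5}$$

*(c) If the frame belongs to a set $\bar C$ containing $\vartheta$, then $|g_l\,v^\top\vartheta|\le2F$.*

*Proof.* (a) The first identity follows from (1). By the choice of $a_z$, we have $v^\top z\le0$. Hence
$$0\le F\le v^\top(\theta-z)\le n.\tag{6}$$
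By construction, $\sum_lg_lv^\top b_l=F$ and $\sum_{l\ge0}c_lb_l=\theta$. So the right side of (4) equals $\psi(s,a_z(s))^\top\theta+F(s)=V_\theta(s)$.

(b) Let $\pi^\pm$ play $\pi_\theta(s)$ with probability $(1\pm g_l(s))/2$, and $a_z(s)$ otherwise. Then $g_lv$ is the mean of $\psi$ under $\pi^+$ minus its mean under $\pi^-$. Apply item 2 of Assumption 4 to $a_z$, $\pi^+$ and $\pi^-$; the case $\vartheta=\theta^*_{H+1}=0$ is trivial. Identity (5) holds because $W(s)=\max_a\psi(s,a)^\top\vartheta$.

(c) By (6), $-n\le v^\top z\le0$. By Lemma 3(a), $|v^\top(\vartheta-z)|\le n$. So $|v^\top\vartheta|\le2n$, and the claim follows from the definition of $g_l$. ∎

**Lemma 9 (The reference action).** *Fix an epoch and a set $\mathcal T$ of indices. Call $x\in\mathbb R^d$ tame if $\sum_{\tau\in\mathcal T}\mathrm{gap}_x(s'_\tau,a'_\tau)\le G$, and suppose every point of the core is tame. Put $v_\tau=\psi(s'_\tau,a'_\tau)-\psi(s'_\tau,a_z(s'_\tau))$. Then:*

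*(a) $\sum_{\tau\in\mathcal T}|v_\tau^\top u|\le72dG$ for every $u\in3D$;*

*(b) $\sum_{\tau\in\mathcal T}\mathrm{gap}_x(s'_\tau,a_z(s'_\tau))\le73dG$ for every tame $x\in\bar C$.*

*Proof.* For every $x$ we have $\mathrm{gap}_x(s'_\tau,a'_\tau)\ge-v_\tau^\top x$. Also $v_\tau^\top z\le0$. The points $x_\pm=z\pm u/(36d)$ lie in the core, and so
$$\frac{|v_\tau^\top u|}{36d}\le\mathrm{gap}_{x_+}(s'_\tau,a'_\tau)+\mathrm{gap}_{x_-}(s'_\tau,a'_\tau).$$
Summing over $\mathcal T$ proves (a). For (b),
$$\mathrm{gap}_x(s'_\tau,a_z(s'_\tau))=\mathrm{gap}_x(s'_\tau,a'_\tau)+v_\tau^\top x\le\mathrm{gap}_x(s'_\tau,a'_\tau)+|v_\tau^\top(x-z)|.$$
Apply (a) with $u=x-z\in2D$. ∎

#### B.4.2 Probability of the Successful Event (Proof of Lemma 5)

**Variation of the optimal values.** This step adapts an argument of Zhang et al. (2024). Let $\ell_h=\|Q_h^*-Q_{h+1}^*\|_\infty$. The Bellman operator is monotone and nonexpansive, and rewards are nonnegative. So $Q_h^*\ge Q_{h+1}^*$ and $\ell_1\le\dots\le\ell_H$.

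Choose a basis $x_1,\dots,x_m$ of the span of the features $\phi(s,a)$, taken from their closure and with the largest absolute determinant. Every feature has coefficients in $[-1,1]$ in this basis. By continuity, $x_t^\top(\theta_h^*-\theta_{h+1}^*)\ge0$ and $x_t^\top\theta_1^*\le1$. Therefore
$$\sum_h\ell_h\le\sum_{t=1}^m\sum_hx_t^\top(\theta_h^*-\theta_{h+1}^*)\le d.$$
For $j\in\mathcal H_i$, it follows that
$$|\mathcal H_i|\,\ell_j\le(H-j+1)\ell_j\le d.\tag{7}$$

**(G1).** Fix $j\in\mathcal H_i$ and one episode. Since $PW\le Q_j^*\le Q_{j+1}^*+\ell_j$,
$$u_h:=W(s_h)-PW(s_h,a_h)+\ell_j\ \ge\ W(s_h)-Q_{j+1}^*(s_h,a_h)\ \ge\ \mathrm{gap}_\vartheta(s_h,a_h)\ \ge\ 0.$$
Condition on the history through $(s_{h_0},a_{h_0})$ for some $h_0\in\mathcal H_i$, and sum over $h\ge h_0$ in $\mathcal H_i$. Telescoping and (7) give $\mathbb E\sum u_h\le1+d$. Hence
$$\mathbb E\sum\mathrm{gap}_\vartheta(s_{h+1},a_{h+1})\le2+d.$$
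Since $W$ takes values in $[0,1]$, we have $W(s_h)^2-(PW(s_h,a_h))^2\le2u_h$. Thus
$$\mathbb E\sum\xi_h^2=\mathbb E\sum\big[W(s_{h+1})^2-(PW(s_h,a_h))^2\big]\le1+2\,\mathbb E\sum u_h\le3+2d.$$

The variables $X_h=\mathrm{gap}_\vartheta(s_{h+1},a_{h+1})+\xi_h^2$ lie in $[0,2]$, so they satisfy Lemma 2 with $\kappa=10d\ge2+(5+3d)$. Apply that lemma conditionally in each episode and use Markov's inequality. With probability at least $1-\delta/(4H)$, the total over all episodes is at most
$$20d\big(K\log2+\log(4H/\delta)\big)\le G-1.$$
A union bound over $j$ gives (G1) with probability at least $1-\delta/4$.

**(G2).** Let $\mathcal U$ be a $\rho$-net of $\mathcal B(B)$ with $\log|\mathcal U|=O(dL)$. The unit ball of $\|\cdot\|_{\Lambda^k}$ lies in $\mathcal B(B)$, and by Lemma 4(a) the net has accuracy $1/4$ in this norm. Write $\mathcal N^k(f)$ as a maximum over that unit ball, and round $3/4$ of the maximizer to $\mathcal U$. This gives
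$$\mathcal N^k(f)\le2\max_{u\in\mathcal U,\ \|u\|_{\Lambda^k}\le1}\ \sum_{\tau<k}\omega_\tau(u)\,(f_\tau-\mathbb E_\tau f_\tau).$$
Here $\omega_\tau(u)$ is $u^\top\phi_\tau/p_\tau$ clipped to $[-1,1]$. By Lemma 4(b), the clipping has no effect inside this maximum. For fixed $u$, the weights $\omega_\tau(u)$ are predictable.

Apply Lemma 1 with $\eta=1/(6\sqrt K)$ to
$$Z_\tau=\omega_\tau(u)r_\tau,\qquad Z_\tau=\omega_\tau(u)\xi_\tau,\qquad Z_\tau=\omega_\tau(u)f(s'_\tau)\quad(f\in\mathcal F_\vartheta).$$
Functions in $\mathcal F_\vartheta$ are bounded by one, because $|g_l|\le1$ and $\psi^\top\vartheta\in[0,1]$. In the cases covered by (G2), the sum $\sum Z_\tau^2$ is at most $K$, $G$ and $150dG$ respectively, where the second bound uses (G1).

A union bound with total failure probability $\delta/4$ has $\log(1/\delta')=O(d^2L)$. Therefore
$$\mathcal N^k(f)=O\big(dG/\sqrt K+d^2L\sqrt K\big)=O(d^2L\sqrt K).$$
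The implied constant does not depend on $c_\beta$, so this is at most $\beta/10$ when $c_\beta$ is large.

**(G3).** The fields $\chi_{\tau,l}$ are fixed before their episode is played. So a union bound over targets, $l$ and the first episode of $J$ suffices, and $\log(1/\delta')=O(L)$. Apply Lemma 1 with $\eta=1/(6d\sqrt K)$ to $Z_\tau=r_\tau$ and to
$$Z_\tau=c_{\tau,l}\,\xi_\tau+\big(y_\tau-c_{\tau,l}W(s'_\tau)\big).$$
By (5), the term in parentheses is at most $2$ in absolute value. Also $Z_\tau-\mathbb E_\tau Z_\tau=y_\tau-\mathbb E_\tau y_\tau$.

Under (G1) and the premise of (G3), we have $\sum Z_\tau^2=O(d^2G)$. The deviation is then $O(dG/\sqrt K+dL\sqrt K)\le\beta/10$. We allot failure probability $\delta/4$ to this step.

**(G4).** By the Azuma–Hoeffding inequality, this fails with probability at most $\delta/4$. ∎

#### B.4.3 The Targets Are Never Removed (Proof of Lemma 6)

We use induction over the operations of the algorithm. Initially $C=\mathcal B(2B)$ contains the required balls.

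**Planning.** Let $\bar\theta_h\in\Theta_\rho$ be within $\rho$ of $\theta_h^*$, with $\bar\theta_{H+1}=0$. By induction, $\bar\theta_{h+1}\in C_i$ for $h\in\mathcal H_i$. The Bellman equation, Lemma 4(c) and (G2) give
$$\|\theta_h^*-\mathrm{Reg}^k(r+V_{h+1}^*)\|_{\Lambda^k}\le\beta/5+1.$$
By Lemma 4(a) and (b), replacing $\theta^*$ with $\bar\theta$ adds at most $3HK\rho\le1$. So $\bar\theta$ satisfies (2), and the optimal objective is at least $V_1^*(s_1^k)-\rho$.

**Step 2 of Algorithm 2.** By (G1), every point within $\rho$ of a target has total gap at most $G-1+2HK\rho\le G$.

**Step 3 of Algorithm 2.** Suppose this step is executed after episode $k'$. Let $J$ be the episodes of the current epoch up to and including $k'$. The core survived Step 2, so Lemma 9 applies to every $\mathcal T\subseteq\{\tau\le k'\}$.

Fix $l$ and a target $\vartheta$. By induction $\vartheta\in\bar C$, and by (G1) it is tame. With $k(\tau)$ the episode of $\tau$,
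$$Y_l^\top\vartheta=\sum_{\tau\in J}(\widehat P^{k(\tau)}-P)(\chi_{\tau,l}^\top\vartheta)(s_\tau,a_\tau)+\sum_{\tau\in J}(\mathbb E_\tau y_\tau-y_\tau).\tag{8}$$

*The first sum in (8).* Fix $\tau=(k,h)\in J$ and put $\theta=\theta_{h+1}^k$. By (2), $\theta$ lies in $\bar C$ and is tame for $\mathcal T=\{\tau'<k\}$. Lemma 9(b), applied to $\vartheta$ and to $\theta$, and Lemma 8(a) and (c) give
$$\sum_{\tau'<k}\mathrm{gap}_\vartheta(s'_{\tau'},a_z(s'_{\tau'}))\le73dG,$$
$$\sum_{\tau'<k}\big|g_l(s'_{\tau'})\,v(s'_{\tau'})^\top\vartheta\big|\le2\sum_{\tau'<k}F(s'_{\tau'})\le146dG.$$
So (G2) applies to all three terms of (5), and $\mathcal N^k(\chi_{\tau,l}^\top\vartheta)\le3\beta/10$. By Lemmas 4(c) and 8(b), the summand for $\tau$ is at most $(3\beta/10+3)p_\tau$ in absolute value.

*The second sum in (8).* The action $a'_\tau$ equals $\pi_{\theta_{h+1}^k}(s'_\tau)$. Hence the vector $v(s'_\tau)$ in the definition of $\chi_{\tau,l}$ is the vector $v_\tau$ of Lemma 9. By (5), Lemma 8(c) and the bound $F\le n$,
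$$\sum_{\tau\in J}|y_\tau-c_{\tau,l}W(s'_\tau)|\le\sum_{\tau\in J}\mathrm{gap}_\vartheta(s'_\tau,a_z(s'_\tau))+2\sum_{m=1}^d\sum_{\tau\in J}|v_\tau^\top b_m|.$$
By Lemma 9, the right side is at most $73dG+144d^2G\le250d^2G$. So (G3) bounds the second sum in (8) by $\beta/10$ in absolute value.

Together, these bounds give
$$|Y_l^\top\vartheta|\le(3\beta/10+3)\sigma+\beta/10\le\beta(1+\sigma)/2.$$
Finally, Lemma 4(b) and $\|\chi_{\tau,l}\|\le3$ imply $\|Y_l\|\le3HK(1+\sigma)$. Moving $\vartheta$ by at most $\rho$ therefore changes $Y_l^\top\vartheta$ by less than $1+\sigma$. So the whole ball survives Step 3. ∎

#### B.4.4 Regret Within an Epoch (Proof of Lemma 7)

Assume $J$ is nonempty. For $\tau=(k,h)$ we have $V_{\theta_h^k}(s_\tau)=\phi_\tau^\top\theta_h^k$. Thus
$$\begin{aligned}\sum_{k\in J}T_i(k)={}&\sum_{\tau\in J}\phi_\tau^\top\Big(\theta_h^k-\mathrm{Reg}^k\big(r+V_{\theta_{h+1}^k}\big)\Big)+\sum_{\tau\in J}\Big(\phi_\tau^\top\mathrm{Reg}^k(r)-r_\tau\Big)\\&+\sum_{\tau\in J}\Big(\widehat P^kV_{\theta_{h+1}^k}(s_\tau,a_\tau)-V_{\theta_{h+1}^k}(s'_\tau)\Big).\end{aligned}$$

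By (2), the first sum is at most $\beta\sigma_J$.

The mean reward $r=Q_H^*$ is linear. By Lemma 4(c), (G2) and (G3), the second sum is at most $(\beta/10+1)\sigma_J+\beta/10\le\beta(1+\sigma_J)$.

By (4) and the linearity of $\widehat P^k$, the third sum equals $\sum_{l=0}^dY_l^\top b_l$, with $Y_l$ taken at the end of $J$. The epoch did not end at that time. So Step 3 was executed and the core survived it:
$$|Y_l^\top x|\le\beta(1+\sigma_J)\qquad\text{for all }x\in\mathrm{core}\text{ and all }l.$$
The core contains $b_0=z$, and it contains $z\pm b_l/(36d)$ for $l\ge1$. Hence
$$|Y_0^\top b_0|\le\beta(1+\sigma_J),\qquad|Y_l^\top b_l|\le36d\,\beta(1+\sigma_J)\quad(l\ge1).$$
The three sums total at most $(3+36d^2)\beta(1+\sigma_J)$. ∎

## C The Role of the Feature Map (Proof of Proposition 2)

There are $H$ sites and one absorbing state with zero reward. At site $x$, the action *stop* pays a Bernoulli reward of mean $\frac12+\epsilon\mathbf 1\{x=x^*\}$ and moves to the absorbing state. The action *continue* pays nothing and moves to a site. The index $x^*\in[H]$ is unknown.

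For (a), episodes start at site 1, and *continue* moves from $x$ to $\min\{x+1,H\}$. Only one site is reachable at each step. So on reachable states every $Q_h^\pi$ is linear in the indicator vector of the action, with feature $0$ at the absorbing state.

For (b), the initial site and each subsequent site are uniform on $[H]$. The MDP is linear in the indicator vector of four cases: continue, stop at $x^*$, stop elsewhere, and absorbed. There is one such feature map for each $x^*$.

In both cases, consider stopping at $x^*$ when it appears, and otherwise at the last step. This policy earns at least $\frac12+(1-1/e)\epsilon$ in expectation.

The learner observes at most one random reward per episode, so the bandit argument of Auer et al. (2002) applies. Let $N_x$ count the stops at $x$. Let $\mathbb E_x$ refer to the model with $x^*=x$, and $\mathbb E_0$ to the model with $\epsilon=0$. For $\epsilon\le1/4$, the Kullback–Leibler divergence of the latter from the former is at most $4\epsilon^2\,\mathbb E_0N_x$. Pinsker's and Jensen's inequalities give
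$$\frac1H\sum_x\mathbb E_xN_x\le\frac KH+K\sqrt{\frac{2\epsilon^2K}{H}}.$$
For $\epsilon=\frac18\min\{1,\sqrt{H/K}\}$, the right side is at most $K/2$. The learner's expected total reward is at most $K/2+\epsilon\,\mathbb E_{x^*}N_{x^*}$. So for some $x^*$, its expected regret is at least $(1-1/e-1/2)\epsilon K\ge\epsilon K/8$. ∎
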